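\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The most valuable It\^o diffusion bridge\\ under a cap on the mean reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Auria and Ferriero solved the optimal stopping problem for the bridges with unit volatility and mean-reversion rate $(1+\alpha^2)/(2(1-s))$, $\alpha\ge0$. We regard this rate as a cap. We ask which deterministic non-negative rate below the cap gives the largest optimal stopping value to an investor who starts at the pinning level.

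The endpoint $\alpha=0$ of their class turns out to be a sharp threshold. Some admissible bridge is worth more than $1/\sqrt{2\pi}$, the value of a call on a free Brownian motion, if and only if $\alpha>0$. For every $\alpha>0$ a best rate exists, and every best rate defines a bridge and is bang-bang. For all sufficiently small $\alpha>0$ we find the best rate exactly: it is zero up to a time given by an explicit equation, and equal to the cap afterwards. For $\alpha\ge3$, every best rate switches infinitely often. For the remaining $\alpha$ we bound the best value but do not determine the number of switches.
\end{abstract}

\section{Introduction}

This paper studies how the value of an investment with a known final price depends on the way in which the price is driven to that level.

The processes we consider are of the form
\[
dX_s=-\kappa(s)X_s\,ds+dB_s,\qquad s\in[0,1),\qquad X_0=0,
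\]
where $\kappa\ge0$ is deterministic. D'Auria and Ferriero \cite{DF20} obtained a class of such bridges by bringing an Ornstein--Uhlenbeck process to a finite horizon. Up to a change of clock and of scale, their rates are
\[
\kappa_\alpha(s)=\frac{1+\alpha^2}{2(1-s)},\qquad \alpha\ge0,
\]
and $\E[X_\tau]$ is maximized by stopping at a barrier $\beta(\alpha)\sqrt{1-s}$. The case $\alpha=1$ is the Brownian bridge, for which $\beta(1)\approx0.84$ and the value is about $0.369$ (see \cite{S69}, \cite{EW09}).

Mean reversion has two opposite effects on the investor: it erodes a gain and it repairs a loss. Its timing therefore matters. Suppose, for instance, that the pinning is produced by hedgers, as in \cite{AL03}, and that $\kappa_\alpha$ is the strongest pull which they can exert. Which schedule $0\le\kappa\le\kappa_\alpha$ is then the best one for the investor? A natural benchmark is $\E[B_1^+]=1/\sqrt{2\pi}\approx0.399$, which is approached by postponing all the mean reversion to the last instant.

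Let $c(\alpha)$ be the best value. We prove that $c(0)=1/\sqrt{2\pi}$, that no bridge attains this value when $\alpha=0$, and that
\[
\frac1{\sqrt{2\pi}}<c(\alpha)\le\frac{1}{\sqrt{2\pi}}\,\frac{e^{-(1-\beta(\alpha)^2)/2}}{\beta(\alpha)},\qquad\alpha>0 .
\]
Thus the benchmark can be beaten exactly when the Ornstein--Uhlenbeck process behind the construction in \cite{DF20} is strictly mean reverting.

We also describe the best rates. For $\alpha>0$ they exist, and at almost every time they are equal either to $0$ or to the cap. For small $\alpha>0$ the best rate is unique and switches once, at a time $t_*$ with $1-t_*\sim\alpha^2/2$. For $\alpha\ge3$ the switches accumulate at the pinning time. This is an instance of the chattering, or Fuller, phenomenon of optimal control \cite{ZB94}.

The earlier work known to us treats one rate at a time. The closest is by G\"orgens \cite{G14}, who solved the stopping problem for the rates $k/(1-s)$ with a constant $k>0$. He proved that the value tends to $1/\sqrt{2\pi}$ as $k\to0$, observed numerically that it is not monotone in $k$, and pointed out the two opposite effects mentioned above. Bridges with a general time-dependent rate are studied in \cite{BK11} and \cite{HR17}. In \cite{ADG24} and \cite{ADG25} the optimal barriers of Ornstein--Uhlenbeck bridges and of Gauss--Markov bridges are characterized by integral equations. Here the rate is the unknown. As it cannot depend on the state, the problem has no Hamilton--Jacobi--Bellman equation in the variables $(x,t)$. We use instead the explicit solution of \cite{DF20} as a test function for all the other rates, together with total positivity \cite{KR80}. The idea of excluding intermediate controls by a second variation along rapidly varying perturbations is borrowed from deterministic control, see \cite{K64} and \cite{MNP22}.

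Section \ref{sec:form} sets up the problem. Section \ref{sec:ver} proves a verification inequality and deduces the threshold and the bounds. Section \ref{sec:sol} describes the best rates, and Section \ref{sec:conc} discusses the results. Two lemmas on special functions are in the appendix.

\section{The Formulation of the Problem}\label{sec:form}

Let $\{B_s\}$ be a standard Brownian motion, and let $Z$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. Fix $\alpha\ge0$ and put
\[
k:=\frac{1+\alpha^2}{2},\qquad \kappa_\alpha(s):=\frac{k}{1-s}.
\]
Let $\cK_\alpha$ be the set of measurable functions $\kappa$ on $[0,1)$ with $0\le\kappa\le\kappa_\alpha$, identified if they agree almost everywhere. For $\kappa\in\cK_\alpha$ we write $K(t,s):=\int_t^s\kappa(u)\,du$ and consider
\begin{equation}\label{eq:X}
dX_s=-\kappa(s)X_s\,ds+dB_s,\qquad s\in[t,1),\qquad X_t=x.
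\end{equation}
We denote by $R_t$ the maximum minus the minimum of $B$ on $[t,1]$, so that $\E[R_t]\le2\sqrt{1-t}$.

\begin{lemma}\label{lem:path}
The solution of \eqref{eq:X} satisfies
\begin{equation}\label{eq:path}
X_s=xe^{-K(t,s)}+\int_t^se^{-K(u,s)}dB_u,\qquad |X_s-xe^{-K(t,s)}|\le R_t .
\end{equation}
It has a limit $X_1$ as $s\to1$, and $X_1=0$ almost surely if and only if $K(t,1)=\infty$.
\end{lemma}

\begin{proof}
The formula follows by variation of constants. After an integration by parts, the stochastic integral is the average of $B_s-B_u$ with respect to the probability measure on $[t,s]$ with distribution function $u\mapsto e^{-K(u,s)}$. This gives the bound. As $s\to1$ these measures converge weakly, and the limit is the unit mass at $1$ if $K(t,1)=\infty$. If $K(t,1)<\infty$, then $X_1$ has positive variance.
\end{proof}

We say that $\kappa$ \emph{defines a bridge} if $K(0,1)=\infty$. Our optimization problem is
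\begin{equation}\label{eq:problem}
V(x,t):=\sup_\tau\E[X_\tau^+\,|\,X_t=x],\qquad v(\kappa):=V(0,0),\qquad c(\alpha):=\sup_{\kappa\in\cK_\alpha}v(\kappa),
\end{equation}
where $\tau$ runs over the stopping times in $[t,1]$. For a bridge the positive part is immaterial, since the investor can always wait for $X_1=0$. For the other rates it expresses that the final price $0$ is guaranteed. In particular $v(0)=\E[B_1^+]=\phi(0)=1/\sqrt{2\pi}$. We call $\kappa\in\cK_\alpha$ \emph{optimal} if $v(\kappa)=c(\alpha)$.

\begin{lemma}\label{lem:barrier}
Let $\kappa\in\cK_\alpha$. The function $V$ is continuous, and $V(x,t)-x$ is non-increasing in $x$. The barrier $a(s):=\inf\{x:V(x,s)=x\}\in(0,\infty]$ is bounded away from $0$ on compact subsets of $[0,1)$. The stopping time
\[
\tau:=\inf\{s\in[t,1):X_s\ge a(s)\}\wedge1
\]
attains $V(x,t)$, and $X_\tau\ge a(\tau)$ on $\{\tau<1\}$. If $X_0=0$, then
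\begin{equation}\label{eq:dpp}
v(\kappa)=\E[X_\tau;\tau\le s]+\E[V(X_s,s);\tau>s],\qquad s\in[0,1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:path}, $V$ is non-decreasing and $1$-Lipschitz in $x$. For $t<t'$, the difference between $V(x,t)$ and $V(x,t')$ is at most $\E[\sup_{[t,t']}|X_s-x|\,|\,X_t=x]$, so $V$ is continuous. For $s<1$ we have $V(\cdot,s)>0$. Hence $V(x,s)=x^+$ if and only if $x\ge a(s)$, and $a(s)\ge V(0,s)>0$.

The gain $X^+$ is continuous and has an integrable supremum. By the general theory \cite[Section 2]{PS06}, the first time at which $V(X_s,s)=X_s^+$ is optimal, and $V(X_s,s)$ stopped at this time is a martingale. This gives the remaining statements.
\end{proof}

From now on $X_0=0$ unless otherwise stated, and $\tau$ is the stopping time of Lemma \ref{lem:barrier}. For $s\in(0,1)$ we use the notation
\[
q(s):=\mathrm{Var}[X_s],\qquad \xi(s):=\frac{1-s}{q(s)},\qquad \ell(s):=\sqrt{q(s)+1-s},\qquad p(s):=\frac{q(s)}{\ell(s)^2}.
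\]
Since $q'=1-2\kappa q$, we have
\begin{equation}\label{eq:ell}
\ell(s)^2=1-2\int_0^s\kappa q\,du\le1,\qquad 1-s=\ell^2(1-p),\qquad \xi=\frac{1-p}{p}.
\end{equation}

We shall use the solution for $\kappa=\kappa_\alpha$ found in \cite{DF20} and \cite{G14}. The value function is
\[
F(x,t):=\sqrt{1-t}\;f\Big(\frac{x}{\sqrt{1-t}}\Big),\qquad F(x,1):=x^+,
\]
and the barrier is $\beta\sqrt{1-t}$. Here $\beta=\beta(\alpha)>0$ and $f\in C^1(\bR)$ are determined by
\begin{equation}\label{eq:f}
f''(y)=\alpha^2yf'(y)+f(y)\ \text{ for }y<\beta,\qquad f(y)=y\ \text{ for }y\ge\beta,\qquad f(-\infty)=0 .
\end{equation}
For $\alpha=0$ we have $\beta=1$ and $f(y)=e^{y-1}$ for $y<1$. The function $f$ is convex, with $f(y)\ge y^+$ and $0\le f'\le1$. Convexity gives $|y|f'(y)\le f(0)$ for $y<0$, so $yf'(y)$ and $f''(y)$ are bounded on $(-\infty,\beta)$.

\begin{remark}\label{rem:curve}
The general model of \cite{DF20} involves a decreasing curve $b$ with $b(1)=0$. Its volatility is $\sqrt{-2b'b}/\beta$ and its rate is $-(1+\alpha^2)b'/b$. In the clock $1-b(s)^2/b(0)^2$, and measuring the distance from the final value in units of $b(0)/\beta$, it becomes \eqref{eq:X} with $\kappa=\kappa_\alpha$. Our results therefore apply to every such curve, with all values multiplied by $b(0)/\beta$.
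\end{remark}

\section{The Verification Inequality}\label{sec:ver}

We compare every rate with the cap by means of the functions
\[
S(x,s):=xF_x(x,s)\one_{\{x<\beta\sqrt{1-s}\}},\qquad h(s):=\E[S(X_s,s);\tau>s].
\]
Note that $S\le0$ for $x\le0$ and $S\ge0$ for $x\ge0$, and that $S/\sqrt{1-s}$ is bounded. If stopping is ignored, the mean of $S$ is explicit:
\begin{equation}\label{eq:j}
\E[S(X_s,s)]=\phi(0)\sqrt{(1-s)\xi(s)}\;j(\xi(s)),\qquad j(\xi):=\int_{-\infty}^\beta yf'(y)e^{-\xi y^2/2}dy .
\end{equation}

\begin{lemma}\label{lem:ver}
For every $\kappa\in\cK_\alpha$,
\[
v(\kappa)\le f(0)+\int_0^1(\kappa_\alpha(s)-\kappa(s))\,h(s)\,ds .
\]
\end{lemma}

\begin{proof}
For $s<1$ the function $F$ is $C^1$, and $F_{xx}$ is locally bounded and continuous off the barrier. The It\^o formula and \eqref{eq:f} give
\begin{equation}\label{eq:ito}
dF(X_s,s)=\big[(\kappa_\alpha-\kappa)S(X_s,s)-\kappa X_s\one_{\{X_s\ge\beta\sqrt{1-s}\}}\big]ds+F_x(X_s,s)\,dB_s .
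\end{equation}
We integrate up to $\tau\wedge t$, take expectations, and drop the second term in the bracket, which is non-positive. Then we let $t\to1$ by dominated convergence and use $X_\tau^+\le F(X_\tau,\tau)$.
\end{proof}

The function $h$ depends on the unknown barrier. The next lemma controls this dependence: stopping removes high values of $X_s$ in a larger proportion than low values.

\begin{lemma}\label{lem:mono}
Let $0<t<s<1$ and $z\in[a(t),\infty]$. There is a non-increasing function $w:\bR\to[0,1]$ with $w(0)>0$ such that, for every bounded measurable $D$,
\[
\E[D(X_s);\tau>s]=\E[D(X_s)w(X_s);X_t<z].
\]
In particular,
\begin{equation}\label{eq:mono}
h(s)\le w(0)\,\E[S(X_s,s);X_t<z].
\end{equation}
\end{lemma}

\begin{proof}
Since $\{\tau>s\}\subset\{X_t<z\}$, the identity holds with $w(x):=\Pr[\tau>s\,|\,X_s=x,\,X_t<z]$. We show that $w$ has a non-increasing version.

Take a grid $0<u_1<\dots<u_n=s$ containing $t$. Given $X_t<z$, the density of $(X_{u_1},\dots,X_{u_n})$ is a product of functions of one coordinate and of factors $\exp(c_ix_ix_{i+1})$ with $c_i>0$. It is therefore multivariate totally positive of order two. For such a density, the conditional mean of a coordinatewise non-increasing function, given the last coordinate, is non-increasing \cite[Section 4]{KR80}.

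By Lemma \ref{lem:barrier} this applies to $1\wedge m\min_i[V(X_{u_i},u_i)-X_{u_i}]$, for any $m>0$. If we refine the grid and then let $m\to\infty$, this variable converges boundedly to $\one_{\{\tau>s\}}$. Hence $w$ is an $L^1$ limit of non-increasing functions.

Since $a$ is bounded away from $0$ on $[0,s]$, we have $\Pr[\tau>s,X_s>0]>0$, and so $w(0)>0$. Finally, \eqref{eq:mono} follows from $S(x,s)(w(x)-w(0))\le0$.
\end{proof}

We now turn to the simplest competitors of the cap, the delayed bridges $\kappa=\kappa_\alpha\one_{[t,1)}$. Waiting until time $t$ and then stopping optimally yields $N(t)$, where
\[
N(t):=\E[F(B_t,t)],\qquad \Lambda(t):=\frac1{\sqrt t}\,\phi\Big(\beta\sqrt{\frac{1-t}{t}}\Big).
\]
We have $N(0)=f(0)$ and $N(1)=\Lambda(1)=\phi(0)$. The auxiliary function $\Lambda$ satisfies
\begin{equation}\label{eq:Lambda}
(\ln\Lambda)'(t)=\frac{\beta^2-t}{2t^2},\qquad \bar c:=\max_{(0,1]}\Lambda=\Lambda(\beta^2)=\frac{\phi(\sqrt{1-\beta^2})}{\beta},
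\end{equation}
because $\beta\le1$ by Lemma \ref{lem:f}.

\begin{lemma}\label{lem:N}
For $t\in(0,1)$,
\begin{equation}\label{eq:N}
N'(t)=\frac{k\phi(0)}{\sqrt t}\,j\Big(\frac{1-t}{t}\Big),\qquad
\rho(t)N'(t)=\Lambda(t)-N(t),\qquad\text{where }\rho(t):=\frac{(1-t)(2kt-1)}{kt}.
\end{equation}
If $\alpha=0$, then $N'>0$ on $(0,1)$, and we put $t_*:=1$. If $\alpha>0$, then $N'$ has a unique zero $t_*\in(0,1)$, is positive before it and is negative after it. In this case $t_*>\beta^2$ and $N(t_*)=\Lambda(t_*)>\phi(0)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ito} with $\kappa=0$, we have $N'(t)=\kappa_\alpha(t)\E[S(B_t,t)]$, and \eqref{eq:j} gives the first formula. By homogeneity,
\[
\E[F(\sqrt q\,Z,t)]=\sqrt{q+1-t}\;N\Big(\frac{q}{q+1-t}\Big),\qquad q>0 .
\]
Applying $2q\,\partial_q$ at $q=t$, we get $\E[B_tF_x(B_t,t)]=tN+2t(1-t)N'$. The left-hand side is also equal to
\[
\E[S(B_t,t)]+\E[B_t;B_t\ge\beta\sqrt{1-t}\,]=(1-t)N'/k+t\Lambda .
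\]
This proves the second formula. Differentiating it,
\begin{equation}\label{eq:N2}
\rho N''+(1+\rho')N'=\Lambda' .
\end{equation}

Let $\alpha=0$. Then $\rho<0<\Lambda'$ on $(0,1)$, so $N''<0$ at any zero of $N'$. Such a zero would be the global maximum of $N$, which is impossible because there $N=\Lambda<\phi(0)=N(1)$. As $N(0)=1/e<N(1)$, we conclude that $N'>0$.

Let $\alpha>0$ and $t_0:=1/(2k)$. By Lemma \ref{lem:f}(i), $t_0<\beta^2<1$. Since $\rho(t_0)=0$ and $\rho'(t_0)>0$, equation \eqref{eq:N2} gives $N'(t_0)>0$. At a zero of $N'$, it gives $N''<0$ in $(0,t_0)$ and $N''>0$ in $(t_0,\beta^2)$. Looking at the zeros nearest to $t_0$, we see that there are none, so $N'>0$ on $(0,\beta^2)$. If $N'(\beta^2)=0$, then at this point $N''=0$ and $\rho N'''=\Lambda''<0$. This makes $N'$ negative on both sides of $\beta^2$, which is impossible.

In $(\beta^2,1)$ we have $N''<0$ at any zero of $N'$, so there is at most one. With $d_1$ as in Lemma \ref{lem:f}(ii),
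\[
N(t)-N(1)=\sqrt{1-t}\;\E\big[d_1(B_t/\sqrt{1-t})\big]>0
\]
for $t$ close to $1$. Hence the zero exists, and $N(t_*)>\phi(0)$.
\end{proof}

\begin{theorem}\label{thm:bound}
For every $\alpha\ge0$ and $\kappa\in\cK_\alpha$,
\begin{equation}\label{eq:deficit}
v(\kappa)\le\bar c-\int_0^1\kappa(s)q(s)\big[\bar c-\Lambda(p(s)\wedge t_*)\big]ds .
\end{equation}
Consequently $c(0)=1/\sqrt{2\pi}$, and for $\alpha=0$ the only optimal rate is $\kappa=0$. For $\alpha>0$,
\[
\frac1{\sqrt{2\pi}}<\Lambda(t_*)\le c(\alpha)\le\frac{\phi(\sqrt{1-\beta^2})}{\beta}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:mono} with $z=\infty$, and by \eqref{eq:ell}, \eqref{eq:j} and \eqref{eq:N},
\[
h(s)\le\big(\E[S(X_s,s)]\big)^+=\frac{\ell(1-p)}{k}N'(p)^+=:H(s).
\]
Consider $U(s):=\ell(s)[\bar c-N(p(s)\wedge t_*)]$. It is non-negative, and $U(0+)=\bar c-f(0)$. From $q'=1-2\kappa q$ we get
\[
\ell'=-\kappa p\ell,\qquad p'=\ell^{-2}-2\kappa p(1-p).
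\]
The derivative of $N(\cdot\wedge t_*)$ is $(N')^+$, and $\kappa_\alpha H=N'(p)^+/\ell$. Therefore, almost everywhere,
\[
U'+(\kappa_\alpha-\kappa)H=\kappa p\ell\,\big[N(p\wedge t_*)-\bar c+\rho(p)N'(p)^+\big]
=-\kappa p\ell\,\big[\bar c-\Lambda(p\wedge t_*)\big],
\]
where the last step is \eqref{eq:N}. We integrate over $(0,1)$, note that $p\ell=q/\ell\ge q$, and apply Lemma \ref{lem:ver}. This proves \eqref{eq:deficit}.

If $\alpha=0$, then $\bar c=\phi(0)=v(0)$ and $\Lambda(p)<\bar c$ for $p<1$. Hence $v(\kappa)<v(0)$ unless $\kappa=0$. If $\alpha>0$, the lower bound follows from $c(\alpha)\ge N(t_*)$ and Lemma \ref{lem:N}.
\end{proof}

\begin{remark}
For the Brownian bridge, $\beta(1)\approx0.839924$ gives $0.3989<c(1)<0.41$. The Brownian bridge itself has value $(1-\beta(1)^2)\sqrt{\pi/2}\approx0.3691$.
\end{remark}

\section{The Solution}\label{sec:sol}

We begin with the properties shared by the optimal rates for all $\alpha>0$. We then treat small and large $\alpha$ separately.

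\begin{theorem}\label{thm:structure}
Let $\alpha>0$. An optimal rate exists, and every optimal rate $\kappa$ has the following properties.
\begin{enumerate}
\item[(i)] It defines a bridge.
\item[(ii)] The time $t_1:=\sup\{s:K(0,s)=0\}$ belongs to $(0,1)$, we have $\tau\ge t_1$, and
\begin{equation}\label{eq:first}
\frac1{\sqrt{t_1}}\,\phi\Big(\frac{a(t_1)}{\sqrt{t_1}}\Big)\ge c(\alpha).
\end{equation}
\item[(iii)] $\kappa(s)\in\{0,\kappa_\alpha(s)\}$ for almost every $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} Take a maximizing sequence $\kappa^n$. Along a subsequence, $(1-s)\kappa^n$ converges weakly$^*$ in $L^\infty$ to $(1-s)\kappa$, for some $\kappa\in\cK_\alpha$. The formula
\[
X_s=B_s-\int_0^sB_u\kappa(u)e^{-K(u,s)}du
\]
shows that the corresponding paths converge uniformly on every $[0,1-\varepsilon]$, and they are bounded by $R_0$. By \eqref{eq:path}, restricting the stopping times to $[0,1-\varepsilon]$ changes the value of any rate by at most $2\sqrt\varepsilon$. Hence $v(\kappa^n)\to v(\kappa)$.

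\smallskip
(i) Suppose that $K(0,1)<\infty$. Fix $t<1$ and put $r:=1-t$ and $\lambda:=e^{K(t,1)}$. Starting from $(x,t)$, the process $e^{K(t,s)}X_s$ is a Gaussian martingale with final variance at most $\lambda^2r$, and its positive part dominates $X_s^+$. Hence $V(x,t)\le\E[(x+\lambda\sqrt r Z)^+]$.

Let $\tilde\kappa$ be equal to $\kappa$ before $t$ and to $\kappa_\alpha$ after $t$. By \eqref{eq:dpp}, and by Lemma \ref{lem:mono} at time $t$ with $z=\infty$,
\[
v(\tilde\kappa)-v(\kappa)\ge\E[F(X_t,t)-V(X_t,t);\tau>t]\ge\sqrt r\;\E\big[d_\lambda(X_t/\sqrt r)\,w(X_t)\big],
\]
where $d_\lambda$ is defined in Lemma \ref{lem:f}(ii). As $t\to1$ we have $\lambda\to1$ and $\xi(t)\to0$, so that lemma applies for $t$ close to $1$.

Let $x_0$ be the point where $d_\lambda(x/\sqrt r)$ changes sign. If $w(x_0)>0$, the last expectation is at least $w(x_0)\E[d_\lambda(X_t/\sqrt r)]>0$. If $w(x_0)=0$, its integrand is non-negative, and it is positive near $-\infty$. In both cases $v(\tilde\kappa)>v(\kappa)$, a contradiction.

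\smallskip
(ii) By (i), $t_1<1$. For $s<t_1$ we have $V(x,s)\ge\E[(x+B_{t_1}-B_s)^+]>x$, so $\tau\ge t_1$.

Fix $t\in(t_1,1)$. Consider the process which starts from $0$ at time $t-q(t)$, has rate $0$ up to $t$, and has rate $\kappa$ afterwards. Its horizon has length $\ell(t)^2$, and its value is at least $\E[V(X_t,t)]$. Brownian scaling about the final time leaves the cap unchanged. Hence, by \eqref{eq:ell},
\[
\E[V(X_t,t)]\le c(\alpha)\ell(t)\le c(\alpha)\Big(1-\int_0^t\kappa q\,ds\Big).
\]
On $\{\tau\le t\}$, the conditional mean of $V(X_t,t)$ at time $\tau$ is at least that of $X_t$, which is $e^{-K(\tau,t)}X_\tau\ge(1-K(\tau,t))X_\tau$. So \eqref{eq:dpp} gives
\[
c(\alpha)\le\E[V(X_t,t)]+\int_0^t\kappa(s)\,\E[X_\tau;\tau\le s]\,ds .
\]
Since $K(t_1,t)>0$ for every $t>t_1$, the two inequalities provide times $s_n\downarrow t_1$ such that
\[
\E[X_\tau;\tau\le s_n]\ge c(\alpha)q(s_n).
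\]
If $t_1=0$, the left-hand side is $o(s_n)$, because $a$ is bounded away from $0$ near $0$, while $q(s_n)\sim s_n$. Hence $t_1>0$. In the limit we obtain $\E[B_{t_1};B_{t_1}\ge a(t_1)]\ge c(\alpha)t_1$, which is \eqref{eq:first}.

\smallskip
(iii) Put $g(s):=e^{-K(0,s)}$, so that $g(1)=0$ by (i). Write $g(\tau)=\E[g(\tau)]+\int_0^1\theta_s\,dB_s$ by the martingale representation theorem. We first show that
\begin{equation}\label{eq:theta}
\E[\theta_s]>0\quad\text{for almost every }s.
\end{equation}
Let $E\subset[0,1)$ have positive measure and essential infimum $s_E$, and let $G:=\int\one_E\,dB$. Then $\int_E\E[\theta_s]ds=\E[g(\tau)G]$. We can write $X_s=\tilde X_s+\chi(s)G$, where $\tilde X$ is independent of $G$ and $\chi$ is deterministic and continuous. By \eqref{eq:path}, $\chi$ is zero on $[0,s_E]$ and positive on $(s_E,1)$.

For fixed $\tilde X$, the variable $g(\tau)$ is thus a non-decreasing function of $G$. On $\{s_E<\tau<1\}$ this function is not constant, since it takes a positive value and tends to $g(1)=0$ as $G\to-\infty$. This event has positive probability, because $X_1=0$ and $\E[X_\tau;\tau>s_E]>0$ by \eqref{eq:dpp}. Hence $\E[g(\tau)G]>0$, and \eqref{eq:theta} follows.

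Suppose now that $A:=\{s:\varepsilon\le\kappa(s)\le\kappa_\alpha(s)-\varepsilon\}$ has positive measure for some $\varepsilon>0$. Choose a density point $s_0\in(0,1)$ of $A$ which is also a Lebesgue point of $m(s):=\E[\theta_s]/g(s)$, with $m(s_0)>0$. Let $I:=(s_0,s_0+\delta)$, and cut $A\cap I$ into a left and a right part of equal measure. Define $\eta$ by $\eta(0)=0$, with $\eta'=\varepsilon$ on the left part, $\eta'=-\varepsilon$ on the right part, and $\eta'=0$ elsewhere. Then $\eta$ vanishes outside $I$, we have $0\le\eta\le\varepsilon\delta$, and $\int\eta^2ds\sim\varepsilon^2\delta^3/12$ as $\delta\to0$.

The rates $\kappa\pm\eta'$ belong to $\cK_\alpha$. Let $X^\pm$ be their processes. By \eqref{eq:path},
\[
\frac{X^+_\tau+X^-_\tau}{2}-X_\tau=(\cosh\eta(\tau)-1)X_\tau+\cosh\eta(\tau)\,g(\tau)P_\tau-\sinh\eta(\tau)\,g(\tau)Q_\tau,
\]
where in this display the superscripts only label the two processes, and
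\[
P_s:=\int_0^s\frac{\cosh\eta-1}{g}\,dB,\qquad Q_s:=\int_0^s\frac{\sinh\eta}{g}\,dB .
\]
By the It\^o isometry, the mean of the middle term is
\[
\int_I(\cosh\eta-1)\,m\,ds+O(\delta^{9/2})=\frac{m(s_0)\varepsilon^2}{24}\,\delta^3+o(\delta^3).
\]
The other two terms vanish unless $\tau\in I$. In that case $X_\tau\ge a_0$, for a constant $a_0>0$ independent of small $\delta$. For small $\delta$ we also have $\sinh^2\eta\le4(\cosh\eta-1)$, so their sum is at least $-Q_\tau^2\one_{\{\tau\in I\}}/a_0$. Moreover,
\[
\E[Q_\tau^2;\tau\in I]\le\E[\sup\nolimits_sQ_s^4]^{1/2}\,\Pr[\tau\in I]^{1/2}=o(\delta^3).
\]
As $v(\kappa)=\E[X_\tau]$, we get $v(\kappa+\eta')+v(\kappa-\eta')>2v(\kappa)$ for small $\delta$. This contradicts the optimality of $\kappa$.
\end{proof}

\begin{theorem}\label{thm:small}
There is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$, the unique optimal rate is
\[
\kappa(s)=\frac{1+\alpha^2}{2(1-s)}\,\one_{[t_*,1)}(s),
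\]
where $t_*$ is the unique solution in $(0,1)$ of
\[
\int_{-\infty}^\beta yf'(y)\exp\Big[-\frac{1-t_*}{2t_*}\,y^2\Big]dy=0 .
\]
For these $\alpha$ we have $c(\alpha)=\Lambda(t_*)$, and it is optimal to stop at the first time $s\ge t_*$ with $X_s\ge\beta\sqrt{1-s}$. As $\alpha\to0$,
\[
1-t_*\sim\frac{\alpha^2}{2},\qquad c(\alpha)=\frac1{\sqrt{2\pi}}\Big(1+\frac{\alpha^4}{16}+o(\alpha^4)\Big).
\]
\end{theorem}

\begin{proof}
We show that, once the mean reversion has started, stopping makes $h$ negative almost at once and keeps it negative. By Lemma \ref{lem:ver}, leaving the cap is then a loss. Throughout the proof $\alpha\le1$ is small, and $C$ denotes positive absolute constants which may change from line to line.

Put $\xi_*:=(1-t_*)/t_*$. By Lemma \ref{lem:N}, $j<0$ on $(0,\xi_*)$ and $j>0$ on $(\xi_*,\infty)$. By Lemma \ref{lem:f}(iii), both $\xi_*$ and $1-\beta^2$ are asymptotic to $\alpha^2/2$. Integrating \eqref{eq:Lambda}, we find that $\Lambda(t_*)$ and $\bar c$ are both equal to $\phi(0)(1+\alpha^4/16+o(\alpha^4))$. It remains to identify the optimal rates.

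Let $\kappa$ be optimal, let $t_1$ be as in Theorem \ref{thm:structure}, and put
\[
r_1:=1-t_1,\qquad \xi_1:=\xi(t_1)=\frac{r_1}{t_1},\qquad b_1:=\frac{a(t_1)}{\sqrt{r_1}},\qquad \delta:=(\xi_1-\xi_*)^+ .
\]
Since $c(\alpha)\ge\Lambda(t_*)>\phi(0)$, taking logarithms in \eqref{eq:first} gives
\begin{equation}\label{eq:b1}
b_1^2\xi_1<\ln(1+\xi_1),\qquad (b_1^2-\beta^2)\,\xi_1\le2\ln\frac{\Lambda(t_1)}{\Lambda(t_*)} .
\end{equation}

\emph{Step 1: $r_1\le C\alpha^2$.} By \eqref{eq:b1} we have $b_1<1$, so $V(\sqrt{r_1},t_1)=\sqrt{r_1}$. Comparing with stopping at $t_2:=t_1+r_1/2$, we obtain
\[
K(t_1,t_2)\ge c_0:=\ln\E[(1+Z/\sqrt2)^+]\in(0,1).
\]
On $[t_1,t_2]$ we have $\kappa\le2/r_1$. Hence the integral of $\kappa$ over $[t_1+c_0r_1/4,\,t_2]$ is at least $c_0/2$. On this interval $q(s)\ge se^{-2K(0,s)}\ge s/4\ge c_0/16$.

The integral in \eqref{eq:deficit} is at most $\bar c-\phi(0)\le C\alpha^4$. So there is $s\le t_2$ with $\bar c-\Lambda(p(s)\wedge t_*)\le C\alpha^4$. By \eqref{eq:Lambda}, $\ln(\bar c/\Lambda(t))\ge(t-\beta^2)^2/4$ for all $t\in(0,1]$, and therefore $1-p(s)\le C\alpha^2$. The claim follows because $1-p(s)\ge1-s\ge r_1/2$.

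\emph{Step 2: estimates after $t_1$.} For $s\ge t_1$ we use the logarithmic time $u:=\ln[r_1/(1-s)]$. Then $\kappa_\alpha\,ds=k\,du\le du$, and
\begin{equation}\label{eq:xi}
\frac{d\ln\xi}{du}=2(1-s)\kappa-1-\xi\le\alpha^2-\xi .
\end{equation}
Hence $\xi\le\max\{\xi_1,\alpha^2\}\le C_1\alpha^2$ for an absolute constant $C_1\ge1$, and $\xi\le\xi_1+\alpha^4u/4$. By Lemma \ref{lem:f}(iii), $1/2\le j'\le2$ on $[0,C_1\alpha^2]$. Thus
\begin{equation}\label{eq:jplus}
j(\xi(s))^+\le\min\{2C_1\alpha^2,\ 2\delta+\alpha^4u\}.
\end{equation}
We also have
\begin{equation}\label{eq:b1delta}
b_1\le\beta+C\delta .
\end{equation}
Indeed, if $t_1\ge t_*$, then $\Lambda(t_1)\le\Lambda(t_*)$ because $t_*>\beta^2$, and \eqref{eq:b1} gives $b_1\le\beta$. If $t_1<t_*$, we use \eqref{eq:b1} together with $t_*-t_1\le\delta$, with $\xi_1\ge\xi_*\ge\alpha^2/3$, and with $|(\ln\Lambda)'|\le C\alpha^2$ on $[t_1,t_*]$.

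\emph{Step 3: $h(s)<0$ when $u\ge L_0:=3+\ln(3C_1)$.} If $\xi(s)<\xi_*$, this follows from \eqref{eq:j} and from \eqref{eq:mono} with $z=\infty$.

Suppose that $\xi(s)\ge\xi_*$. Over the logarithmic times $[u-L_0,u]$, the increment of $\ln\xi$ is then at least $-\ln(3C_1)$. By the equality in \eqref{eq:xi}, the increment of $K$ is at least $3/2$. Hence its increment over $[u-L_0,u-1]$ is at least $1/2$. Lemma \ref{lem:low} below provides a time $t$ in this last window with
\[
a(t)\le L\sqrt{1-t},\qquad L:=22e^{L_0/2}\ge L_0 .
\]
Lemma \ref{lem:cut} below applies to $t$ and $s$. By \eqref{eq:jplus}, it gives $h(s)<0$ as soon as $2C_1\alpha^2<c_L$.

\emph{Step 4: $h(s)<0$ when $C\delta^2<u\le L_0$.} If $C$ is large enough, then by \eqref{eq:b1delta} we can apply Lemma \ref{lem:cut} with $t=t_1$ and the same $L$. By \eqref{eq:jplus}, it suffices that $2\delta+\alpha^4u<c_L\sqrt u$. This holds if $\sqrt u>4\delta/c_L$ and $\alpha^4\sqrt{L_0}<c_L/2$.

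\emph{Step 5: conclusion.} Before $t_1$ there is neither mean reversion nor stopping, so Lemma \ref{lem:ver} gives
\begin{equation}\label{eq:final}
N(t_*)\le v(\kappa)\le N(t_1)+\int_{t_1}^1(\kappa_\alpha-\kappa)h\,ds .
\end{equation}
By Steps 3 and 4, $h<0$ for $u>C\delta^2$. For $u\le C\delta^2$ we have $h\le C\alpha^2\delta$, by \eqref{eq:mono}, \eqref{eq:j}, \eqref{eq:jplus} and the bounds $1-s,\ \xi,\ \delta\le C\alpha^2$. The integral is therefore at most $C\alpha^2\delta^3$.

On the other hand, \eqref{eq:N} and $j'\ge1/2$ give $N(t_*)-N(t_1)\ge\delta^2/C$. For small $\alpha$ this forces $\delta=0$. Then $h<0$ on the whole of $(t_1,1)$. Since $t_*$ is the only maximum point of $N$, \eqref{eq:final} is possible only if $t_1=t_*$ and $\kappa=\kappa_\alpha$ almost everywhere on $(t_*,1)$. In that case $v(\kappa)=N(t_*)=\Lambda(t_*)$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $\kappa\in\cK_\alpha$ and $t<t'<1$. If $K(t,t')\ge1/2$, then $a(s)\le22\sqrt{1-t}$ for some $s\in[t,t']$.
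\end{lemma}

\begin{proof}
Suppose not, and start the process at time $t$ from $x:=11\sqrt{1-t}$. By \eqref{eq:path}, the event $\tau\le t'$ requires $R_t\ge x$, which has probability at most $2/11$. Again by \eqref{eq:path},
\[
V(x,t)\le x\,\E[e^{-K(t,\tau)}]+\E[R_t]\le(11e^{-1/2}+2+2)\sqrt{1-t}<x .
\]
This contradicts $V(x,t)\ge x$.
\end{proof}

\begin{lemma}\label{lem:cut}
For every $L\ge1$ there is $c_L>0$ with the following property. Let $0<\alpha\le1$, $\kappa\in\cK_\alpha$ and $0<t<s<1$, and put $u:=\ln[(1-t)/(1-s)]$. Suppose that
\[
u\le L,\qquad \xi(t)\le1,\qquad \xi(s)\le1,\qquad a(t)\le(\beta+L\sqrt u)\sqrt{1-t}.
\]
If $j(\xi(s))^+<c_L\sqrt u$, then $h(s)<0$.
\end{lemma}

\begin{proof}
Here the constants $C$ depend only on $L$. Put
\[
K:=K(t,s)\le u,\qquad \Sigma:=\int_t^se^{-2K(r,s)}dr,\qquad \omega:=1+\frac{e^{2K}\Sigma}{q(t)} .
\]
Since $X_s-e^{-K}X_t$ is independent of $X_t$ and has variance $\Sigma$, Gaussian conditioning gives
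\[
\Pr\big[X_t<z\,\big|\,X_s=y\sqrt{1-s}\,\big]=\Phi\Big(\frac{\zeta-y}{\sigma}\Big),\qquad
\zeta:=\frac{\omega e^{-K}z}{\sqrt{1-s}},\qquad \sigma^2:=\frac{\omega\Sigma}{1-s}.
\]
The assumptions imply $1\le\omega\le1+Cu$ and $u/C\le\sigma^2\le Cu$. They also imply $\zeta\le\beta+C\sqrt u$ when $z=a(t)$. We can thus choose $z\ge a(t)$ such that $\zeta=\beta+C\sqrt u$.

By \eqref{eq:mono}, $h(s)$ is at most a positive multiple of
\[
\Phi\Big(\frac\zeta\sigma\Big)j(\xi(s))-\int_{-\infty}^\beta yf'(y)\Big[\Phi\Big(\frac\zeta\sigma\Big)-\Phi\Big(\frac{\zeta-y}{\sigma}\Big)\Big]e^{-\xi(s)y^2/2}dy .
\]
The integrand is non-negative. Restrict it to $\beta(1-\frac12\sqrt{u/L})\le y\le\beta$, and recall from Lemma \ref{lem:f}(i) that $1/\sqrt2<\beta<1$ and that $f'\ge e^{-2}$ there. On this interval $0\le(\zeta-y)/\sigma\le C$ and $y/\sigma\ge1/C$, so the bracket is at least $1/C$. Hence the integral is at least $c_L\sqrt u$, for some $c_L>0$ depending only on $L$.
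\end{proof}

For a high cap, no finite number of switches is optimal.

\begin{theorem}\label{thm:large}
Let $\alpha\ge3$ and let $\kappa$ be optimal. For every $t_0<1$, both sets
\[
\{s\in(t_0,1):\kappa(s)=0\}\qquad\text{and}\qquad\{s\in(t_0,1):\kappa(s)=\kappa_\alpha(s)\}
\]
have positive measure.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:structure}(i) and (iii), we only have to exclude that $\kappa=\kappa_\alpha$ almost everywhere on some $(t_0,1)$. Suppose that this is the case. Then $V=F$ and $a(s)=\beta\sqrt{1-s}$ for $s\ge t_0$. We derive two incompatible estimates of $\Pr[\tau>s]$.

Fix $s>t_0$ and replace $\kappa$ by $0$ on $[s,s+\delta]$. Follow $\tau$ up to time $s$. If $\tau>s$, wait until $s+\delta$ and then stop optimally. By \eqref{eq:dpp}, and by \eqref{eq:ito} with rate $0$, this strategy yields
\[
v(\kappa)+\int_s^{s+\delta}\kappa_\alpha(r)\,\E[S(X_s+B_r-B_s,r);\tau>s]\,dr=v(\kappa)+\delta\kappa_\alpha(s)h(s)+o(\delta).
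\]
Optimality therefore implies $h\le0$ on $(t_0,1)$.

Let $W:=F-xF_x$. This function vanishes on the barrier and at $-\infty$, and $W_x=-xF_{xx}$. Hence $0<W\le f(0)\sqrt{1-s}$ below the barrier. Put $\mathcal L:=\partial_s-\kappa_\alpha x\partial_x+\frac12\partial_{xx}$. Below the barrier, $\mathcal LF=0$ gives $\mathcal LW=-F_{xx}$, and \eqref{eq:f} gives $(1-s)F_{xx}=\alpha^2xF_x+F$. Thus
\[
\mathcal L\,\frac{W}{1-s}=-\frac{1+\alpha^2}{(1-s)^2}\,S .
\]
By the It\^o formula and $h\le0$, the positive function $\E[W(X_s,s);\tau>s]/(1-s)$ is non-decreasing on $(t_0,1)$. Consequently
\begin{equation}\label{eq:tail}
\liminf_{s\to1}\frac{\Pr[\tau>s]}{\sqrt{1-s}}>0 .
\end{equation}

Now let $\psi$ be as in Lemma \ref{lem:psi}, and put $\Psi(x,s):=(1-s)^{-1/2}\psi(\alpha x/\sqrt{1-s})$. The differential equation for $\psi$ says that $\mathcal L\Psi=0$. On and below the barrier, $\Psi\ge\psi(\alpha\beta)(1-s)^{-1/2}>0$. So, on $\{\tau>t_0\}$, the process $\Psi(X_{s\wedge\tau},s\wedge\tau)$, $s\ge t_0$, is a positive local martingale. By Fatou's lemma,
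\[
\psi(\alpha\beta)\,\E[(1-\tau)^{-1/2};\tau>t_0]\le\E[\Psi(X_{t_0},t_0);\tau>t_0].
\]
The right-hand side is finite because $\psi$ is concave. Hence $\Pr[\tau>s]=o(\sqrt{1-s})$, which contradicts \eqref{eq:tail}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Theorem \ref{thm:bound} gives a variational meaning to the range of parameters in \cite{DF20}. Under a cap $k/(1-s)$, an investor who starts at the pinning level can obtain more than $1/\sqrt{2\pi}$ from some deterministic schedule if and only if $k>1/2$. The caps with $k<1/2$ are covered because their rates belong to $\cK_0$. By Theorem \ref{thm:small}, the advantage is asymptotic to $(k-\frac12)^2/(4\sqrt{2\pi})$ as $k\downarrow1/2$.

By Theorems \ref{thm:bound} and \ref{thm:structure}, no bridge of \cite{DF20} is the best one under its own cap. For $\alpha>0$ the best bridges nevertheless use only two regimes, that bridge and the free Brownian motion. They switch once for small $\alpha$, and infinitely often for $\alpha\ge3$. By Remark \ref{rem:curve}, these conclusions do not depend on the curve which describes the investor's view.

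We have not located the transition between the two behaviors. The proof of Theorem \ref{thm:small} gives no useful numerical value of $\alpha_0$. In particular, it does not decide whether one switch is optimal in the Brownian bridge case $\alpha=1$. The proof of Theorem \ref{thm:large} works for every $\alpha>1$ with $\psi(\alpha\beta)>0$, and the value $3$ was chosen only to keep Lemma \ref{lem:psi} short.

\appendix
\section{Technical lemmas}

Throughout the appendix $\alpha>0$ and $\nu:=1/\alpha^2$. For $y\le\beta$,
\begin{equation}\label{eq:laplace}
f(y)=C_\alpha\int_0^\infty r^{\nu-1}e^{\alpha yr-r^2/2}dr,\qquad C_\alpha>0 .
\end{equation}
Indeed, an integration by parts shows that the integral solves the equation in \eqref{eq:f}. It vanishes at $-\infty$, while the second solution, obtained by $y\mapsto-y$, is unbounded there. It follows that $f$ and all its derivatives are positive and strictly log-convex on $(-\infty,\beta]$, with derivatives at $\beta$ taken from the left. Moreover, $f^{(n)}(y)$ is of exact order $|y|^{-\nu-n}$ as $y\to-\infty$.

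\begin{lemma}\label{lem:f}
\begin{enumerate}
\item[(i)] We have $1/(1+\alpha^2)<\beta^2<1$, and $f'\ge e^{-1-\alpha^2}$ on $[0,\beta]$.
\item[(ii)] Let $d_\lambda(y):=f(y)-\E[(y+\lambda Z)^+]$ for $\lambda\ge1$. This function is positive near $-\infty$ and changes sign exactly once. If $\lambda$ is close enough to $1$ and $\xi>0$ is small enough, then $\int_\bR d_\lambda(y)e^{-\xi y^2/2}dy>0$.
\item[(iii)] As $\alpha\to0$, we have $1-\beta^2\sim\alpha^2/2$ and $j(0)\sim-\alpha^2/2$. Moreover, $j'(\xi)=1+O(\alpha^2+\xi)$, uniformly for small $\alpha$ and $\xi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:f}, we get $f'''=\alpha^2yf''+(1+\alpha^2)f'$. Let $\mu_n:=\int_{-\infty}^\beta y^nf'(y)dy$. For integers $0\le n<\nu$, multiplying by $y^n$ and integrating by parts gives
\begin{equation}\label{eq:moments}
(1-n\alpha^2)\mu_n=\beta^{n+1}-n\beta^{n-1}+n(n-1)\mu_{n-2},
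\end{equation}
where terms with a zero coefficient are omitted.

(i) At $y=\beta$ we have
\[
f=\beta,\qquad f'=1,\qquad f''=(1+\alpha^2)\beta,\qquad f'''=(1+\alpha^2)(1+\alpha^2\beta^2).
\]
The Cauchy--Schwarz inequality in \eqref{eq:laplace} gives $ff''>(f')^2$ and $f'f'''>(f'')^2$, which are the two bounds on $\beta^2$. The bound on $f'$ holds because $\ln f'$ lies above its tangent at $\beta$.

(ii) The function $d_\lambda$ is positive near $-\infty$, where $f$ decays like a power, and negative on $[\beta,\infty)$. On $(-\infty,\beta)$, $d_\lambda''$ is a log-convex function minus a Gaussian density, so it changes sign at most twice. On $(\beta,\infty)$ it is negative. Hence it has at most three sign changes in all. Both $d_\lambda$ and $d_\lambda'$ vanish at $\pm\infty$. Two sign changes of $d_\lambda$ would therefore give three of $d_\lambda'$ and four of $d_\lambda''$. So $d_\lambda$ has exactly one.

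Next, $\int_\bR(\E[(y+\lambda Z)^+]-y^+)dy=\lambda^2/2$. By monotone convergence, it suffices to show that $\int_\bR(f(y)-y^+)dy>1/2$. This integral is infinite if $\alpha\ge1$. If $\alpha<1$, then by \eqref{eq:moments} and (i) it equals
\[
\frac{\beta^2}{2}-\mu_1=\frac{\beta^2}{2}+\frac{1-\beta^2}{1-\alpha^2}>\frac12 .
\]

(iii) By (i), $\beta\to1$. Continuous dependence in \eqref{eq:f}, with data at $y=\beta$, gives $f'(y)\to e^{y-1}$ for $y<1$. Multiplying \eqref{eq:f} by $e^{y-\beta}$ and integrating, we obtain by dominated convergence
\[
\frac{1-\beta}{\alpha^2}=\int_{-\infty}^\beta yf'(y)e^{y-\beta}dy\longrightarrow\int_{-\infty}^1ye^{2(y-1)}dy=\frac14 .
\]
Hence $1-\beta^2\sim\alpha^2/2$. By \eqref{eq:moments}, $j(0)=\mu_1\sim-\alpha^2/2$ and $\mu_3=-2+O(\alpha^2)$, while $\mu_4$ and $\mu_6$ stay bounded. The last claim follows from $|j'(\xi)+\mu_3/2|\le\xi(\mu_4+\mu_6)/4$.
\end{proof}

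\begin{lemma}\label{lem:psi}
For $\alpha>1$, the function
\[
\psi(z):=\int_0^\infty r^{-\nu-1}\big(1-e^{zr-r^2/2}\big)dr
\]
is decreasing and concave, and solves $\psi''-z\psi'+\nu\psi=0$. If $\alpha\ge3$, then $\psi(\alpha\beta)>0$.
\end{lemma}

\begin{proof}
The first statement follows by differentiating under the integral and integrating by parts.

Let $M_x:=\int_0^\infty r^xe^{-r^2/2}dr$ for $x>-1$. Then $M_{x+1}=xM_{x-1}$ for $x>0$, and $M_1=1$, $M_2=\sqrt{\pi/2}$, $M_3=2$. Put
\[
z:=\alpha\beta,\qquad A_n:=\frac{M_{n-1+\nu}}{M_{1+\nu}},\qquad D_n:=\frac{M_{n-1-\nu}}{M_{1-\nu}} .
\]
We expand in powers of $z$ both the condition $f(\beta)=\beta f'(\beta)$, using \eqref{eq:laplace}, and the function $\psi$. This gives
\[
\alpha^2=\sum_{n\ge2}(n-1)A_n\frac{z^n}{n!},\qquad \frac{\psi(z)}{M_{1-\nu}}=\alpha^2-\sum_{n\ge1}D_n\frac{z^n}{n!}.
\]
Since $x\mapsto M_x$ is log-convex, $D_n\le M_{n-1}\le A_n$ for $n\ge2$. Also $A_2=D_2=1$, and $D_1=D_3/(1-\nu)<3/2$ for $\nu\le1/9$. For $n\ge3$ we use $D_n\le(n-1)A_n/2$, and obtain
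\[
\sum_{n\ge1}D_n\frac{z^n}{n!}\le\frac{3z}{2}+\frac{z^2}{2}+\frac12\Big(\alpha^2-\frac{z^2}{2}\Big).
\]
It remains to check that $3z+z^2/2<\alpha^2$. If $z\le2$, the left-hand side is at most $8$, while $\alpha^2\ge9$. If $z>2$, the first series gives $\alpha^2\ge z^2/2+z^3/3+z^4/4>z^2/2+3z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL03} M. Avellaneda and M. D. Lipkin, \emph{A market-induced mechanism for stock pinning}, Quant. Finance, 3 (2003), pp.~417--425.

\bibitem{ADG24} A. Azze, B. D'Auria, and E. Garc\'ia-Portugu\'es, \emph{Optimal stopping of an Ornstein--Uhlenbeck bridge}, Stochastic Process. Appl., 172 (2024), 104342.

\bibitem{ADG25} A. Azze, B. D'Auria, and E. Garc\'ia-Portugu\'es, \emph{Optimal stopping of Gauss--Markov bridges}, Adv. in Appl. Probab., published online December 2024.

\bibitem{BK11} M. Barczy and P. Kern, \emph{General alpha-Wiener bridges}, arXiv:1102.4288, 2011.

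\bibitem{DF20} B. D'Auria and A. Ferriero, \emph{Optimal stopping times for a class of It\^o diffusion bridges}, arXiv:1909.02916, 2019. Published as \emph{A class of It\^o diffusions with known terminal value and specified optimal barrier}, Mathematics, 8 (2020), 123.

\bibitem{EW09} E. Ekstr\"om and H. Wanntorp, \emph{Optimal stopping of a Brownian bridge}, J. Appl. Probab., 46 (2009), pp.~170--180.

\bibitem{G14} M. G\"orgens, \emph{Optimal stopping of an $\alpha$-Brownian bridge}, arXiv:1409.5285, 2014.

\bibitem{HR17} F. Hildebrandt and S. R{\oe}lly, \emph{Pinned diffusions and Markov bridges}, arXiv:1711.08617, 2017.

\bibitem{KR80} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions}, J. Multivariate Anal., 10 (1980), pp.~467--498.

\bibitem{K64} H. J. Kelley, \emph{A second variation test for singular extremals}, AIAA J., 2 (1964), pp.~1380--1382.

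\bibitem{MNP22} I. Mazari, G. Nadin, and Y. Privat, \emph{Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate}, Comm. Partial Differential Equations, 47 (2022), pp.~797--828.

\bibitem{PS06} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, Basel, 2006.

\bibitem{S69} L. A. Shepp, \emph{Explicit solutions to some problems of optimal stopping}, Ann. Math. Statist., 40 (1969), pp.~993--1010.

\bibitem{ZB94} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, Boston, 1994.

\end{thebibliography}

\end{document}
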